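# The Exact Worst Case of Gradient Flow in Overparameterized Linear Models

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how large the error of gradient flow on a two-layer linear model can be at a given time. Fix a positive level of imbalance and a bound on the initial product. Then the largest spectral-norm error over all dimensions, widths, data matrices and initial weights equals that of a scalar problem solvable in closed form. In particular, the time needed to reach a given accuracy grows only logarithmically as the imbalance vanishes, uniformly in the data. For full-rank data, we show that the optimal accelerated rate holds after an explicit, dimension-free delay. We also prove that an initialization fits every data matrix if and only if its level of imbalance is positive. The weights need not be small, random or spectral, and the imbalance need not be a multiple of the identity.

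## 1 Introduction

Writing a linear map as a product $X=UV^T$ can change drastically the speed at which it is learned. This *implicit acceleration* depends on the data matrix $Y$ and on the imbalance $Q=U^TU-V^TV$, which gradient flow conserves (Arora et al., 2018; Du et al., 2018). How the two act together is well understood only for special initializations or close to convergence.

One line of work solves the dynamics exactly. Fukumizu (1998) and Saxe et al. (2014) treated balanced weights. Tarmoun et al. (2021, Propositions 3 and 5) solved the flow for spectral initializations and for $Q=\lambda_0I$. In the latter case they obtained the rate $\sqrt{4\sigma^2+\lambda_0^2}$ for square data with smallest singular value $\sigma$, and the rate $|\lambda_0|$ for rectangular data. They also observed that a wide network cannot have $Q=\lambda_0 I$ with $\lambda_0\ne0$. Later exact solutions keep this assumption (Dominé et al., 2025).

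A second line of work allows general initializations and bounds the instantaneous rate. Min et al. (2022) introduced a *level of imbalance* $\Delta$ (Definition 2) and proved that the error decays at least like $e^{-\Delta t}$. They obtained a better, data-dependent rate once $\|Y-X\|_F<\sigma$, but their estimate of the time needed to enter that region is of order $1/\Delta$. Zhang & Peyré (2026) proved rates proportional to $\Delta$ for a broad class of losses. For semidefinite $Q$, Al Mamun et al. (2026) showed that $e^{-\Delta t}$ is the exact worst *relative* error, approached when the initial error is already tiny. Times logarithmic in the initialization scale are known for small random weights (Ye & Du, 2021; Jiang et al., 2023). Those results also cover discrete steps and narrow networks, but the admissible scale depends on the data and the dimensions.

Table 1: Guarantees for imbalanced gradient flow on $\frac12\|Y-UV^T\|_F^2$.

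| | Initialization | Guarantee |
|---|---|---|
| Tarmoun et al. (2021) | spectral, or $Q=\lambda_0I$ | closed form and asymptotic rate |
| Min et al. (2022); Zhang & Peyré (2026) | $\Delta>0$ | error $z$ by time $\Delta^{-1}\log(\lVert Y-X_0\rVert_F/z)$ |
| This paper | $\Delta>0$ | exact worst-case error at every time; error $z$ by time about $z^{-1}\log(z/\Delta)$ when $z\gg\Delta$ |

In this paper we show that the spectral solutions control all the others. Our tool is a matrix inequality, with time-dependent coefficients, that the flow preserves. The contributions are as follows.

1. In Sections 2 and 3, we compute the worst case of the scalar problem and prove that it is also the worst case of the matrix problem, at every time (Theorem 1). This is our main result.
2. In Section 4, we extend the rate of Tarmoun et al. to every initialization with $\Delta>0$, with explicit constants (Theorem 2). Both the exponent and the leading term of the delay are optimal.
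3. In Section 5, we show that $\Delta>0$ is necessary for each individual initialization, and give a bound that remains valid when $\Delta=0$.

## 2 Gradient Flow Dynamics for Scalar Factorization

In this section we introduce the curve against which all trajectories will be compared.

**Scalar model.** Gradient flow on $\frac12(s-uv)^2$ conserves $\Delta=|u^2-v^2|$, and the product $x=uv$ obeys

$$\dot x=(s-x)\sqrt{4x^2+\Delta^2}.\tag{1}$$

Each component of a spectral solution follows this equation. Tarmoun et al. (2021, Proposition 3) give its solution in closed form.

**Definition 1 (Scalar envelope).** *Let $\Delta>0$ and $\xi\ge0$, and let $x(s,t)$ solve (1) with $x(s,0)=-\xi$. For $t,z>0$, set*

$$\mathcal M(t)=\sup_{s\ge-\xi}\,\big(s-x(s,t)\big),\qquad \tau(z)=\sup_{s>z-\xi}\int_{-\xi}^{s-z}\frac{dx}{(s-x)\sqrt{4x^2+\Delta^2}}.\tag{2}$$

The integral is the time at which the error for the target $s$ falls to $z$. Hence $\mathcal M(t)\le z$ if and only if $t\ge\tau(z)$. Large targets start with a large error but are learned quickly, so both suprema are finite (proof in Appendix A).

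**Proposition 1 (Hitting time).** *The supremum defining $\mathcal M(t)$ is attained at some $s_*>-\xi$, and $\mathcal M(t)$ is continuous in $\xi$. Moreover, with*

$$T_\Delta(z)=\frac{\operatorname{arsinh}(z/\Delta)+\operatorname{arsinh}(\Delta/z)}{\sqrt{z^2+\Delta^2}},$$

*we have*

$$\tau(z)\le\min\Big\{T_\Delta(z),\ \ T_\Delta(2z)+\frac1{2z}\operatorname{arsinh}\frac{2\xi}{\Delta}\Big\}.\tag{3}$$

There are two regimes: $T_\Delta(z)\sim z^{-1}\log(z/\Delta)$ when $z\gg\Delta$, and $T_\Delta(z)\sim\Delta^{-1}\log(\Delta/z)$ when $z\ll\Delta$.

## 3 Gradient Flow Dynamics for Matrix Factorization with Arbitrary Data

In this section we show that no matrix problem is slower than the scalar envelope.

**Matrix factorization model.** Let $Y\in\mathbb R^{m\times n}$, $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$. We take $m\le n$ without loss of generality, and the width $k$ is arbitrary. Write $X=UV^T$ and $E=Y-X$. Gradient flow on $\frac12\|E\|_F^2$ is

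$$\dot U=EV,\qquad \dot V=E^TU.\tag{4}$$

Throughout, $\|\cdot\|$ is the spectral norm, and eigenvalues and singular values are in decreasing order. For an $m\times n$ matrix $Z$, put

$$\hat Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix},\qquad R=\begin{bmatrix}U\\V\end{bmatrix}.$$

**Conservation law.** Equation (4) reads $\dot R=\hat ER$. Since $\hat EJ+J\hat E=0$, the matrix $Q=R^TJR$ is constant. Let $\lambda_j^+$ denote the $j$th eigenvalue if it exists and is positive, and zero otherwise.

**Definition 2 (Level of imbalance; Min et al., 2022).** *Set*

$$p=\lambda_m^+(Q),\quad q=\lambda_n^+(-Q),\quad \bar p=\lambda_1^+(Q),\quad \bar q=\lambda_1^+(-Q).$$

*The level of imbalance is $\Delta=p+q$.*

If $k\ge m+n$, then $\Delta\ge2\sigma_{m+n}(R_0)^2$ by Lemma 1 in Appendix B. Thus almost every initialization of a wide network has $\Delta>0$. The condition also holds when $V_0=0$ and $U_0$ has rank $m$, which requires only $k\ge m$.

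Our main result is the following (proof in Appendices C and D).

**Theorem 1 (The scalar problem is the worst case).** *Suppose that $\Delta>0$ and $\|X_0\|\le\xi$. Then, for every $Y$ and every $t>0$,*

$$\|Y-X(t)\|\le\mathcal M(t).\tag{5}$$

*In particular, $\|Y-X(t)\|\le z$ whenever $t\ge T_\Delta(z)$.*

*The bound is exact: for every $t>0$, equality holds in (5) for some $Y$ and some initialization with the same $Q$ and with $\|X_0\|=\xi$.*

We note three consequences.

- The time $T_\Delta(z)$ does not depend on the dimensions, on the norm, rank or spectral gaps of $Y$, or on the initial error.
- For $\Delta=10^{-6}$, every data matrix is fitted to accuracy $0.1$ by time $123$. Starting from an error of $1$, the bound $e^{-\Delta t}$ certifies this only at time $2.3\times10^6$.
- The largest possible loss at time $t$, given $m$, $\Delta$ and $\xi$, is exactly $\frac m2\mathcal M(t)^2$ (Appendix D).

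**An invariant matrix inequality.** The instantaneous rate can be as small as $\Delta$, so the proof must do more than bound it. For $0\le c<1$, define

$$D=\begin{bmatrix}UU^T&0\\0&VV^T\end{bmatrix}+\frac{q-p}2J,\qquad K_c=\hat Y-\frac{cD+\hat X}{1-c^2}.\tag{6}$$

The top eigenvalue of $K_0$ is $\|E\|$. When $\Delta>0$, the top eigenvalue of $K_c$ tends to $-\infty$ as $c\to1$, whatever $Y$ is. We let $c$ decrease from $1$ to $0$ on a schedule determined by the worst scalar trajectory, and show that $K_c$ stays below its scalar counterpart.

The argument at the top eigenvector follows the pattern of Hamilton's (1986) tensor maximum principle. For scalar factorization, an expression of the form $(1-c^2)K_c$ with $c\le-1$ underlies the large-step stability analysis of Liang & Montúfar (2026). Moon (2026) extends that analysis to rank-one factors.

## 4 Gradient Flow Dynamics for Matrix Factorization with Full-Rank Data

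We now bring in the spectrum of the data. Let $\sigma=\sigma_m(Y)$, and define

$$h(w,s)=\tfrac12\big(\sqrt{w^2+4s^2}-w\big),\qquad \rho=\Delta+h(p+\bar q,\sigma)+\mathbf 1_{\{m=n\}}\,h(\bar p+q,\sigma).\tag{7}$$

Min et al. (2022) identified $\rho$ as a lower bound on the local rate near a global minimum. Theorem 1 determines when this rate takes effect (proof in Appendix E).

**Theorem 2 (Global convergence rate).** *Suppose that $\Delta>0$, $\sigma>0$ and $\|X_0\|\le\xi$. For any $\beta>0$, let*

$$t_\beta=\tau\Big(\frac{\beta\sigma}{1+\beta}\Big)\le T_\Delta\Big(\frac{\beta\sigma}{1+\beta}\Big).$$

*Then*

$$\|Y-X(t)\|\le\sigma\beta e^{\beta}\,e^{-\rho(t-t_\beta)}\qquad\text{for all }t\ge t_\beta.\tag{8}$$

*Moreover, $U(t)$ and $V(t)$ converge at the rate $O(e^{-\rho t})$.*

Take $Q=\lambda_0I_k$ with $\lambda_0\neq0$ and $k\ge n$, as in Tarmoun et al. (2021, Proposition 5). For square data, (7) gives their rate $\sqrt{4\sigma^2+\lambda_0^2}$, now with an explicit constant. For rectangular data it gives $\frac12\big(|\lambda_0|+\sqrt{4\sigma^2+\lambda_0^2}\big)$, which exceeds their rate $|\lambda_0|$.

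As $\Delta\to0$, the delay is at most $(1+1/\beta+o(1))\,\sigma^{-1}\log(1/\Delta)$, and $\beta$ is arbitrary. Neither the coefficient $\sigma^{-1}$ nor the exponent $\rho$ can be improved (proof in Appendix D).

**Proposition 2 (Sharpness).** *Let $Q$ be the imbalance of an initialization with $\Delta>0$, and let $Y=\sigma[\,I_m\ \ 0\,]$ with $\sigma>0$.*

*(a) Some initialization with imbalance $Q$ has $\|E(t)\|\ge\sigma/2$ for all $t\le\sigma^{-1}\operatorname{arsinh}(\sigma/\Delta)$.*

*(b) For every $\rho'>\rho$, some initialization with imbalance $Q$ has an error that is not $O(e^{-\rho't})$.*

**Random initialization.** A single bound now covers small, moderate and large Gaussian weights (proof in Appendix E).

**Corollary 1.** *Let $k\ge4(m+n)$ and $\alpha>0$, and let $U_0,V_0$ have independent $\mathcal N(0,\alpha/k)$ entries. With probability at least $1-2e^{-k/32}$, the following holds simultaneously for all $Y$, of any rank, and all $0<\epsilon\le\sigma+\alpha$:*

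$$\|Y-X(t)\|\le\epsilon\qquad\text{for}\qquad t\ge\frac{C}{\sigma+\alpha}\log\frac{2(\sigma+\alpha)^2}{\alpha\epsilon}.$$

*Here $C$ is an absolute constant.*

## 5 Gradient Flow Dynamics without Assumptions on the Imbalance

The lower bounds above use special initial weights. We next keep the weights fixed and choose only the data (proofs for this section are in Appendix F).

**Proposition 3 (Necessity of imbalance).** *Fix any initialization with $\|X_0\|\le\xi$, a time $t>0$, and numbers $s=s_1\ge\dots\ge s_m\ge0$. Some $Y$ with these singular values satisfies*

$$\|Y-X(t)\|\ge s-\tfrac{\Delta}4e^{2(s+\xi)t}.\tag{9}$$

*If $\Delta=0$, one such $Y$ satisfies $\|Y-X(t)\|\ge s$ for all $t$.*

Together with Theorem 1, this shows that an initialization fits every data matrix if and only if $\Delta>0$.

It also gives the exact leading cost of shrinking the weights. Fix $z>0$ and any $R_0$ with $\Delta>0$, and start from $\sqrt\alpha R_0$. Both $\Delta$ and $\xi$ scale by $\alpha$. Use the second bound in (3), and use (9) with $s$ arbitrarily close to $z$ from above. The time needed to fit every $Y$ to accuracy $z$ is then

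$$\frac{1+o(1)}{2z}\log\frac1\alpha\qquad(\alpha\to0).$$

When $\Delta=0$, a guarantee must therefore involve the data. The matrices (6) provide one.

**Proposition 4 (Any width and any initialization).** *For $1\le j\le m$, $0<c_0<1$ and $t>0$,*

$$\sigma_j(E(t))\le\max\Big\{\lambda_j\big(K_{c_0}(0)\big),\ \frac1{2t}\log\frac1{1-c_0}\Big\}.$$

In particular, if $\sigma>0$ and $\lambda_1(K_{c_0}(0))<\sigma$, the error falls below $\sigma$ at an explicit time. The proof of Theorem 2 then gives convergence at the rate $\rho$.

## 6 Conclusion

Spectral initializations are extremal for two-layer linear models. Their closed form gives the exact worst-case error over all initializations with a given positive level of imbalance, even where the Riccati reduction is unavailable. For full-rank data, a small level of imbalance causes only a logarithmic delay before the accelerated rate applies.

Our results concern gradient flow on the squared loss with whitened inputs. They bound general trajectories but do not express them in closed form. We leave open whether an exact comparison holds for correlated inputs, finite step sizes or deeper networks.

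## A Hitting Times in the Scalar Case

This appendix proves Proposition 1.

The error $s-x(s,t)$ is continuous in $(s,\xi)$. It vanishes at $s=-\xi$ and is positive for $s>-\xi$. Splitting the integral in (2) at $x=s/2$ shows that, for fixed $z$, it is $O(s^{-1}\log s)$ as $s\to\infty$, uniformly for bounded $\xi$. Hence $s-x(s,t)\to0$ as $s\to\infty$, with the same uniformity. This gives attainment and continuity in $\xi$.

For (3), we use the Hardy–Littlewood inequality $\int_{\mathbb R}\phi\psi\le\int_0^\infty\phi^*\psi^*$, where $\phi,\psi\ge0$ and the star denotes decreasing rearrangement. Take

$$\phi(x)=\frac{\mathbf 1_{\{x\le s-z\}}}{s-x},\qquad\psi(x)=\frac1{\sqrt{4x^2+\Delta^2}}.$$

Then $\phi^*(y)=(z+y)^{-1}$ and $\psi^*(y)=(y^2+\Delta^2)^{-1/2}$, so

$$\tau(z)\le\int_0^\infty\frac{dy}{(z+y)\sqrt{y^2+\Delta^2}}=\frac1{\sqrt{z^2+\Delta^2}}\Big[\operatorname{arsinh}\frac{zy-\Delta^2}{\Delta(y+z)}\Big]_0^\infty=T_\Delta(z).\tag{10}$$

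For the second bound, split the integral in (2) at $0$. The rearrangement of $\psi\mathbf 1_{\{x\ge0\}}$ is $(4y^2+\Delta^2)^{-1/2}$, so the part $x\ge0$ contributes at most $T_\Delta(2z)$. Since $\phi\le1/z$, the part $x<0$ contributes at most $z^{-1}\int_{-\xi}^0\psi=(2z)^{-1}\operatorname{arsinh}(2\xi/\Delta)$. ∎

## B Consequences of the Conservation Law

From (4), $\dot E=-UU^TE-EVV^T$. Hence

$$E(t+\varepsilon)=(I-\varepsilon UU^T)E(t)(I-\varepsilon VV^T)+O(\varepsilon^2).$$

The locally Lipschitz function $\|E\|$ therefore satisfies, almost everywhere,

$$\tfrac d{dt}\|E\|\le-\big(\lambda_{\min}(UU^T)+\lambda_{\min}(VV^T)\big)\|E\|.\tag{11}$$

In particular $\|E\|$ is nonincreasing, so the solution of $\dot R=\hat ER$ exists for all $t\ge0$.

Write $P=RR^T$ and $\delta=\Delta/2$. Lemma 1 below is essentially in Zhang & Peyré (2026), and Lemma 3 is due to Min et al. (2022). We include short proofs.

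**Lemma 1.** *For $\nu\ne0$, we have $P+\nu J\succ0$ if and only if $-p<\nu<q$. Consequently $P-pJ\succeq0$ and $P+qJ\succeq0$.*

*Proof.* Let $n_+$ count positive eigenvalues. Taking the two Schur complements of $\begin{bmatrix}\nu J&R\\R^T&-I_k\end{bmatrix}$ gives

$$n_+(P+\nu J)=n_+(\nu J)+n_+(-I_k-Q/\nu).$$

For $\nu>0$, the right side is $m$ plus the number of eigenvalues of $Q$ below $-\nu$. It equals $m+n$ exactly when $\nu<q$. The case $\nu<0$ is symmetric. The last two inequalities follow by taking limits, or from $P\succeq0$ when $p$ or $q$ is zero. ∎

**Lemma 2.** *Every unit vector $w$ satisfies $w^TDw\ge\sqrt{(w^T\hat Xw)^2+\delta^2}$.*

*Proof.* By Lemma 1, the matrices $D+\hat X-\delta J=P-pJ$ and $D+\hat X+\delta J=P+qJ$ are positive semidefinite. Evaluate the first form at $w+aJw$ and the second at $w-aJw$, and add. Since $J(D+\hat X)J=D-\hat X$, this gives

$$w^T(D+\hat X)w-2a\delta+a^2\,w^T(D-\hat X)w\ge0\qquad\text{for all }a\in\mathbb R.$$

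So the two numbers $w^T(D\pm\hat X)w$ are nonnegative, and their product is at least $\delta^2$. ∎

**Lemma 3.** *With the convention $\sigma_n(X)=0$ when $m<n$,*

$$\lambda_{\min}(UU^T)\ge p+h(p+\bar q,\sigma_m(X)),\qquad\lambda_{\min}(VV^T)\ge q+h(\bar p+q,\sigma_n(X)).$$

*Proof.* Factor $P-pJ=\tilde R\tilde R^T$, where $\tilde R$ has blocks $\tilde U,\tilde V$. Then $A:=\tilde U\tilde U^T=UU^T-pI$ and $\tilde U\tilde V^T=X$.

The nonzero eigenvalues of $\tilde Q=\tilde R^TJ\tilde R$ are eigenvalues of $PJ-pI$, and the nonzero eigenvalues of $PJ$ are eigenvalues of $Q$. Thus $\tilde Q\succeq-(p+\bar q)I$, and

$$XX^T=\tilde U(\tilde U^T\tilde U-\tilde Q)\tilde U^T\preceq A^2+(p+\bar q)A.$$

Evaluating at a bottom eigenvector of $A\succeq0$ gives the first bound. Exchanging $U$ and $V$ gives the second. ∎

## C Comparison with the Scalar Case

This appendix proves inequality (5).

**Step 1: an evolution equation.** Equation (4) and $\hat EJ+J\hat E=0$ give

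$$\tfrac d{dt}\hat X=D\hat E+\hat ED,\qquad\dot D=\hat X\hat E+\hat E\hat X.\tag{12}$$

Let $c=c(t)\in[0,1)$ be differentiable, and set

$$F=\frac{D+c\hat X}{1-c^2},\qquad G=\frac{cD+\hat X}{1-c^2},\qquad K=K_c=\hat Y-G,\qquad\omega=\frac{-\dot c}{1-c^2}.$$

Since $G=\hat X+cF$, we have $\hat E=K+cF$. At fixed $c$, (12) gives $\dot G=F\hat E+\hat EF$. Also $\partial_cG=(F+cG)/(1-c^2)$. Therefore

$$\dot K=-FK-KF-2cF^2+\omega(F+cG).\tag{13}$$

For the scalar solutions $x=x(s,t)$ of Definition 1, put $r=s-x$ and $d=\sqrt{x^2+\delta^2}$. Then $\dot x=2dr$ and $\dot d=2xr$, which is (12) for $1\times1$ matrices. Define

$$f=\frac{d+cx}{1-c^2},\qquad g=\frac{cd+x}{1-c^2},\qquad\theta=s-g.$$

The same computation gives $g=x+cf$, $r=\theta+cf$ and

$$\dot\theta=-2f\theta-2cf^2+\omega(f+cg),\qquad f^2-g^2=\frac{\delta^2}{1-c^2}.\tag{14}$$

**Step 2: the worst scalar trajectory.** Fix $t_1>0$, and let $s_*>-\xi$ maximize $r(s,t_1)$. Along $s=s_*$ we have $r>0$, so $x$ is strictly increasing in $t$. At $s=s_*$ define

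$$\chi=\frac{\partial_sx}{d},\qquad\eta=\partial_sr=1-d\chi.$$

Differentiating $\partial_t\operatorname{arsinh}(x/\delta)=2r$ and $\partial_t\log r=-2d$ with respect to $s$ yields

$$\dot\chi=2(1-d\chi),\qquad\partial_t(\eta/r)=-2x\chi.$$

Since $\chi(0)=0$, the first equation gives $\chi>0$ for $t>0$. By the second, $\eta/r$ increases while $x<0$ and strictly decreases while $x>0$. Now $\eta(0)=1$, and $\eta(t_1)=0$ because $s_*$ is an interior maximizer. It follows that

$$x(s_*,t_1)>0,\qquad\eta>0\ \text{ on }[0,t_1).$$

**Step 3: the schedule.** Let $c(t)$ be the larger root of

$$c^2+x\chi\,c-\eta=0,\tag{15}$$

with coefficients evaluated at $s=s_*$. By Step 2, the discriminant is positive on $[0,t_1]$, so $c$ is smooth. Moreover $c(0)=1$ and $c(t_1)=0$. For $0<t<t_1$, the left side of (15) equals $-\eta<0$ at $c=0$ and $\chi(d+x)>0$ at $c=1$. Hence $0<c(t)<1$.

From now on $c(t)$ is this fixed function, and $0<t<t_1$. At $s=s_*$, equation (15) says that $\chi f=1$. Consequently

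$$g=x+\frac c\chi=\frac{\eta}{c\chi}>0.$$

At $s=s_*$ we also have $\partial_sf=\chi g$ and $\partial_sg=\chi f=1$. So $\partial_s\theta=0$ there for all $t\in(0,t_1)$, and thus $\partial_s\dot\theta=0$. Differentiating the first equation of (14) in $s$ and dividing by $\chi$, we obtain

$$(-2\theta-4cf+\omega)g+\omega cf=0.\tag{16}$$

In particular, $\omega=2g(r+cf)/(g+cf)>0$.

In the remaining steps, all scalar quantities are taken at $s=s_*$. For $\varphi\ge\delta/\sqrt{1-c^2}$, define

$$H(\varphi)=-2\theta\varphi-2c\varphi^2+\omega\Big(\varphi+c\sqrt{\varphi^2-\tfrac{\delta^2}{1-c^2}}\Big).$$

This function is concave because $c,\omega>0$. Equation (14) says that $H(f)=\dot\theta$, and (16) says that $H'(f)=0$. Therefore

$$H(\varphi)\le\dot\theta\qquad\text{for all }\varphi\ge\delta/\sqrt{1-c^2}.\tag{17}$$

**Step 4: the inequality $K\preceq\theta I$ holds initially.** Assume for now that $\|X_0\|<\xi$. As $t\downarrow0$,

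$$(1-c^2)(K-\theta I)\longrightarrow\big(\sqrt{\xi^2+\delta^2}-\xi\big)I-(D+\hat X)\big|_{t=0}.$$

The map $y\mapsto y+\sqrt{y^2+\delta^2}$ is strictly increasing, and $w^T\hat X_0w>-\xi$ for every unit vector $w$. By Lemma 2, the limit is negative definite. So $K\prec\theta I$ for all small $t>0$.

**Step 5: the inequality persists.** Suppose that $\lambda_1(K)-\theta$ reaches a value $\varepsilon>0$ for the first time at $t\in(0,t_1)$. Let $w$ be a top unit eigenvector of $K(t)$. With $w$ held fixed, $w^TKw-\theta$ is below $\varepsilon$ before time $t$ and equals $\varepsilon$ at time $t$. Hence $w^T\dot Kw\ge\dot\theta$.

Put $\varphi=w^TFw$ and $\gamma=w^TGw$. Lemma 2 gives $\varphi>0$ and

$$\varphi^2-\gamma^2=\frac{(w^TDw)^2-(w^T\hat Xw)^2}{1-c^2}\ge\frac{\delta^2}{1-c^2}.$$

Using (13), the inequality $\|Fw\|^2\ge\varphi^2$, and (17), we find

$$w^T\dot Kw=-2(\theta+\varepsilon)\varphi-2c\|Fw\|^2+\omega(\varphi+c\gamma)\le H(\varphi)-2\varepsilon\varphi<\dot\theta.$$

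This is a contradiction, so $K\preceq\theta I$ on $(0,t_1)$.

As $t\uparrow t_1$ we have $c\to0$, so $\hat E(t_1)\preceq r(s_*,t_1)I$. That is, $\|E(t_1)\|\le\mathcal M(t_1)$. The case $\|X_0\|=\xi$ follows from the continuity of $\mathcal M(t_1)$ in $\xi$. ∎

## D Initializations that Attain the Bounds

We first construct diagonal solutions with a prescribed imbalance $Q$ of level $\Delta>0$.

An imbalance has at most $m$ positive and $n$ negative eigenvalues. We can therefore write

$$Q=\sum_{i\le m}a_ia_i^T-\sum_{j\le n}b_jb_j^T$$

with mutually orthogonal vectors, some of which may be zero. The numbers $p_i=\|a_i\|^2$ have minimum $p$ and maximum $\bar p$. The numbers $q_j=\|b_j\|^2$ have minimum $q$ and maximum $\bar q$. Each list may be put in any order.

Let $U$ and $V$ have rows

$$u_i=a_i\cosh\vartheta_i+b_i\sinh\vartheta_i,\qquad v_i=a_i\sinh\vartheta_i+b_i\cosh\vartheta_i\qquad(i\le m),$$

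and $v_j=b_j$ for $j>m$. These weights have imbalance $Q$, and $UU^T$, $VV^T$ and $X$ are diagonal. The entries $x_i=\frac12(p_i+q_i)\sinh2\vartheta_i$ of $X$ can take any values, since $p_i+q_i\ge\Delta$. Moreover,

$$\|u_i\|^2=p_i+h(p_i+q_i,x_i),\qquad\|v_i\|^2=q_i+h(p_i+q_i,x_i).\tag{18}$$

If $Y$ is diagonal with entries $y_i$, then (4) reduces to $\dot\vartheta_i=y_i-x_i$. So $x_i$ solves (1) with target $y_i$ and imbalance $p_i+q_i$.

**Equality in Theorem 1.** Take $(p_1,q_1)=(p,q)$, $x_1(0)=-\xi$ and $y_1=s_*$, and set all other $x_i(0)$ and $y_i$ to zero. Then $\|E(t)\|=\mathcal M(t)$.

For the loss, (5) gives $\frac12\|E(t)\|_F^2\le\frac m2\mathcal M(t)^2$. Equality holds when $p_i=\Delta$, $q_j=0$, $x_i(0)=-\xi$ and $y_i=s_*$ for all $i,j$. ∎

**Proof of Proposition 2(a).** Take $(p_1,q_1)=(p,q)$ and $x_1(0)=-\sigma/2$. For $|x|<\sigma$ we have $(\sigma-x)^{-1}+(\sigma+x)^{-1}\ge2/\sigma$. Hence the time at which $x_1$ reaches $\sigma/2$ is

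$$\int_{-\sigma/2}^{\sigma/2}\frac{dx}{(\sigma-x)\sqrt{4x^2+\Delta^2}}\ge\frac1\sigma\operatorname{arsinh}\frac\sigma\Delta.$$

Until then, $\|E\|\ge\sigma/2$. ∎

**Proof of Proposition 2(b).** Take $p_1=p$, $p_m=\bar p$, $q_1=\bar q$, $q_n=q$, and $x_i=\sigma$ for all $i$. This defines a global minimum $R_*$. The nonzero eigenvalues of the Hessian there are those of $Z\mapsto UU^TZ+ZVV^T$. By (18), one of them is $\|u_1\|^2+\|v_n\|^2=\rho$.

We use the strong stable manifold theorem (Hirsch et al., 1977). If $\mu>0$ is not a Hessian eigenvalue, the initial points with $\|R(t)-R_*\|=O(e^{-\mu t})$ form an immersed manifold. Its dimension is the number of Hessian eigenvalues larger than $\mu$.

Choose two such numbers with $0<\mu<\rho<\mu'<\rho'$. The manifold for $\mu$ has larger dimension than the one for $\mu'$. So some trajectory converges to $R_*$, but not at the rate $O(e^{-\mu't})$. By conservation, it has imbalance $Q$. If its error were $O(e^{-\rho't})$, integrating $\dot R=\hat ER$ would give $\|R(t)-R_*\|=O(e^{-\rho't})$, a contradiction. ∎

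## E Rate of Convergence for Full-Rank Data

**Proof of Theorem 2.** By Theorem 1, $\|E(t)\|\le\beta\sigma/(1+\beta)<\sigma$ for $t\ge t_\beta$. Weyl's inequality gives $\sigma_m(X)\ge\sigma-\|E\|$.

The function $h(w,s)=2s^2/(\sqrt{w^2+4s^2}+w)$ increases with $s>0$ and satisfies $h(w,as)\ge a^2h(w,s)$ for $0\le a\le1$. Hence (11) and Lemma 3 yield

$$\tfrac d{dt}\|E\|\le-\rho\,\big(1-\|E\|/\sigma\big)^2\|E\|.$$

Put $b=\|E\|/(\sigma-\|E\|)$. Then $\dot b\le-\rho b/(1+b)$, which is equivalent to $\frac d{dt}(be^b)\le-\rho\,be^b$. Since $b(t_\beta)\le\beta$ and $\|E\|\le\sigma be^b$, we obtain (8).

Finally, $\|E\|$ is integrable, so $\dot R=\hat ER$ shows that $R$ is bounded. Thus $\|\dot R\|=O(e^{-\rho t})$, and $R$ converges at that rate. ∎

**Proof of Corollary 1.** For $N\le k$, the singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt N+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). Take $N=m+n$ and $u=\sqrt k/4$. On this event, which does not involve $Y$, the singular values of $R_0$ lie in $[\sqrt\alpha/4,\,7\sqrt\alpha/4]$.

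Lemma 1 then gives $\Delta\ge\alpha/8$, and $p+\bar q\le2\|R_0\|^2\le49\alpha/8$. Since $h(w,\sigma)\ge\max\{0,\sigma-w/2\}$,

$$\rho\ge\frac\alpha8+\frac1{40}\Big(\sigma-\frac{49\alpha}{16}\Big)\ge\frac{\sigma+\alpha}{40}.$$

By (10), $T_\Delta(z)$ decreases with $\Delta$. If $\sigma\ge\alpha$, apply (8) with $\beta=1$, where the delay is at most $T_{\alpha/8}(\sigma/2)=O(\sigma^{-1}\log(2\sigma/\alpha))$.

If $\sigma<\alpha$, Theorem 1 gives $\|E\|\le\alpha$ by time $T_{\alpha/8}(\alpha)=O(1/\alpha)$. After that, (11) and Lemma 3 give decay at a rate of at least $\Delta\ge\alpha/8$. Both cases give the stated time. ∎

## F Bounds for an Arbitrary Initialization

**Proof of Proposition 3.** We first find unit vectors $a_0\in\mathbb R^m$ and $b_0\in\mathbb R^n$ such that $w_0=(a_0,b_0)$ satisfies $\|R_0^Tw_0\|^2\le\Delta$.

Finsler's lemma states that if $M$ is symmetric and $w^TMw>0$ for all $w\ne0$ with $w^TJw=0$, then $M+\nu J\succ0$ for some $\nu$. If no $w_0$ existed, the lemma would apply to $M=P(0)-\delta I$ and give $P(0)+\nu J\succ\delta I$. Then $P(0)+\nu'J\succ0$ for all $\nu'$ in an interval longer than $\Delta$, contradicting Lemma 1.

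For each $Y$ in the ball $\mathcal B=\{Y:\|Y\|\le s\}$, run (4) together with

$$\dot w=-\hat Ew,\qquad w(0)=w_0.$$

Both $R^Tw$ and $w^TJw$ are constant, and $\|E\|\le s+\xi$ by (11). So $w(t)=(a,b)$ satisfies $\|a\|=\|b\|\ge e^{-(s+\xi)t}$. Also,

$$4\,a^TX(t)\,b\le\|U^Ta+V^Tb\|^2=\|R_0^Tw_0\|^2\le\Delta.$$

The unit vectors $\bar a=a/\|a\|$ and $\bar b=b/\|b\|$ therefore satisfy $\bar a^TX(t)\bar b\le\frac\Delta4e^{2(s+\xi)t}$. They depend continuously on $Y$.

Since $\mathcal B$ is contractible, the orthogonal complements of $\bar a$ and $\bar b$ are trivial vector bundles over it. So there are continuous families of orthogonal matrices $\Phi(Y)$ and $\Psi(Y)$ with first columns $\bar a$ and $\bar b$.

Let $\Sigma$ be the $m\times n$ diagonal matrix with entries $s_1,\dots,s_m$. The map $Y\mapsto\Phi(Y)\Sigma\Psi(Y)^T$ sends $\mathcal B$ continuously into itself, so it has a fixed point by Brouwer's theorem. This fixed point has the prescribed singular values and satisfies $\bar a^TY\bar b=s$, which proves (9).

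If $\Delta=0$, consider the set of $Y$ with the prescribed singular values and $\|E(t)\|\ge s$. These sets are nonempty and compact, and they decrease with $t$ by (11). Their intersection is therefore nonempty. ∎

**Proof of Proposition 4.** Let $z>0$ be the right side of the claimed bound, and use the schedule

$$c(t')=\max\{0,\ 1-(1-c_0)e^{2zt'}\}.$$

By the choice of $z$, we have $c(t)=0$. While $c>0$ we have $\omega=2z/(1+c)$, and afterwards $\omega=0$.

Lemma 2 and (13) do not require $\Delta>0$. Lemma 2 gives $F\succeq0$ and $F-G=(D-\hat X)/(1+c)\succeq0$. Hence $\omega(F+cG)\preceq2zF$. By (13), the matrix $M=K-zI$ satisfies

$$\dot M\preceq-FM-MF,$$

except at the single time where $c$ is not differentiable.

Let $\dot\Gamma=F\Gamma$ with $\Gamma(0)=I$. Then $\Gamma$ is invertible and $\Gamma^TM\Gamma$ is nonincreasing in the semidefinite order. By Sylvester's law of inertia, the number of positive eigenvalues of $M$ cannot increase. It is at most $j-1$ at time $0$. At time $t$ we have $M=\hat E(t)-zI$, so $\sigma_j(E(t))\le z$. ∎
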